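# Limit Sets of Recursive Stochastic Algorithms with Pulsed Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under a recurrence condition, Ljung's convergence theorem places the cluster points of a recursive stochastic algorithm in an attractor of an associated differential equation. We determine which part of this attractor is approached when the gain is changed during short pulses. The algorithm has Lipschitz continuous data, stable linear observation dynamics that may depend on the estimate, and bounded independent noise. Near the attractor, the noise must excite all directions and the mean correction must converge at least at a logarithmic rate. No hyperbolicity or gradient structure is assumed. If the number of pulses of each size is drawn at random, the set of cluster points is a minimal quasi-attractor with probability one. Even without randomization, the estimates converge to any smaller attractor that meets all attractors inside the given one. A gain with this last property for all such algorithms exists below a nonincreasing sequence $h(t)$ if and only if $\limsup h(t)\log t=\infty$. No monotone gain has the property.

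## I. INTRODUCTION

Adaptive controllers, on-line identification methods and learning schemes all update an estimate by small corrections computed from noisy observations. The standard tool for their analysis is the differential equation obtained by averaging the corrections. Ljung [1, Theorem 1] proved that the estimates converge to an asymptotically stable set $D_c$ of this equation if they keep returning, with bounded observations, to a compact part of its domain of attraction.

The set $D_c$ has to attract every trajectory in the region concerned. Besides the desired limits, it must therefore contain all saddle points, unstable cycles and other exceptional sets in that region. Later work has weakened the assumptions on the noise and the gain [2]–[5], and Benaïm [6], [7] showed that the limit set is chain transitive. Unstable sets can also have that property. They have been excluded in the presence of linearly unstable directions [1, Theorem 2], [7]–[12], for degenerate points of scalar equations [13], and under additional conditions on the noise and the domains of attraction [14]. We know of no published result that covers an arbitrary differential equation.

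The purpose of this paper is to give such a result. We assume bounded noise, the recurrence condition of [1], and an excitation condition near $D_c$. Any gain sequence admitted by assumptions A of [1] can then be modified, in a way that does not depend on the algorithm, so that the limit set becomes a *minimal quasi-attractor*. This is a minimal nonempty intersection of asymptotically stable sets. The modification involves one random choice for each pulse size. A deterministic version already turns the stability condition of [1] into a necessary and sufficient one. We also show that the gain must be modified, and find how large it has to be.

The closest earlier idea is due to Ruelle [15], who showed that small bounded random perturbations single out these sets. There the perturbation size is held fixed in time and afterwards sent to zero, whereas here it vanishes along a single realization. We use Conley's chains [16] and the Poisson equation decomposition of Métivier and Priouret, see [3]. Occasional large steps were used in [18] to leave strict saddle points.

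Section II describes the algorithm, and Section III explains the idea informally. The assumptions are collected in Section IV, and the theorems are stated in Sections V and VI. Sections VII and VIII discuss their use. The proofs are in the Appendices.

## II. THE ALGORITHM

As in [1], the estimates $x(t)\in R^n$ and the observations $\varphi(t)\in R^m$ obey

$$x(t)=x(t-1)+\gamma(t)Q(t,x(t-1),\varphi(t)),\tag{1}$$

$$\varphi(t)=A(x(t-1))\varphi(t-1)+B(x(t-1))e(t).\tag{2}$$

The initial values are given, and $Q$, $A$, $B$ are Borel functions. Let $D_R$ be an open set in which all eigenvalues of $A(x)$ have modulus less than one. For $x\in D_R$ put

$$\bar\varphi(t,x)=A(x)\bar\varphi(t-1,x)+B(x)e(t),\qquad \bar\varphi(0,x)=0,\tag{3}$$

$$f_t(x)=EQ(t,x,\bar\varphi(t,x)),\qquad f(x)=\lim_{t\to\infty}f_t(x).\tag{4}$$

The associated differential equation is

$$\frac{d}{d\tau}x^D(\tau)=f(x^D(\tau)).\tag{5}$$

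Its solution with initial value $x$ is written $\Phi_\tau(x)$. Step $t$ of the algorithm corresponds to $\tau_t=\gamma(1)+\dots+\gamma(t)$.

An *attractor* is a nonempty compact invariant subset of $D_R$ that has a neighborhood whose trajectories approach it uniformly. Equivalently, it is a nonempty compact invariant set that is asymptotically stable. Its domain of attraction is open, and the convergence is uniform on compact subsets of this domain. Hence the attractor contains every compact invariant subset of its domain.

A *quasi-attractor* [17] is a nonempty intersection of attractors. It is *minimal* if it contains no other quasi-attractor. By compactness and Zorn's lemma, every attractor contains a minimal quasi-attractor.

The set of cluster points of $x(\cdot)$ is denoted by $\Lambda$.

## III. HEURISTIC ANALYSIS

Sampled at unit intervals of $\tau$, the estimates form a *chain*: each point is the image of the previous one under $\Phi_1$, plus a small jump. Chains with small enough jumps cannot leave the vicinity of an attractor. Conversely, a region that confines them contains an attractor. The algorithm would thus end up near attractors if it tried out all chains with small jumps.

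With a decreasing gain it need not do so. A jump of size $\delta$ has probability about $\exp(-c\delta^2/\gamma)$, cf. [19]. The only way out of a region may consist of very many jumps, with $\sum\delta^2$ bounded away from zero. It is then about as unlikely as one large jump, and large jumps must cease if the algorithm is to converge.

Suppose instead that the gain equals $\delta/b$ during $b$ consecutive steps, once per unit of $\tau$. Since the noise is bounded, such a pulse moves the estimate by at most $C\delta$. Pulses can therefore be repeated any number of times without destroying convergence. Each pulse also produces any prescribed jump smaller than $c\delta$, approximately, with probability at least $e^{-Cb}$. A way out never needs more than $C\delta^{-n}$ jumps, since loops can be removed. Sufficiently many pulses will find it.

One difficulty remains, because $C>c$. A large jump just before the pulses become smaller may move the estimate to a point from which a way out exists, with no time left to find it. This could happen at every pulse size. We prevent it by reducing the pulse size sharply, and at a randomly chosen moment.

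## IV. ASSUMPTIONS ON THE ALGORITHM

The following conditions are called "assumptions A."

*A.1:* The $e(t)$ are independent, and $|e(t)|\le C$ for all $t$.

*A.2:* $A$ and $B$ are locally Lipschitz continuous in $D_R$. On every compact subset of $D_R\times R^m$, the function $Q$ is bounded and Lipschitz continuous in $(x,\varphi)$, uniformly in $t$.

*A.3:* The limit in (4) exists for $x\in D_R$.

They correspond to A.1–A.5 in [1]. In particular, the noise need not be stationary. We say that "assumptions E" hold in an open set $U\subset D_R$ if there are positive constants $a$, $c_0$, $N_0$ with the following properties.

*E.1:* $\sup_{x\in U}|f_t(x)-f(x)|=O((\log t)^{-a})$.

*E.2:* For all $x\in U$ and all $s,N\ge N_0$,

$$\operatorname{Cov}\sum_{t=s+1}^{s+N}Q(t,x,\bar\varphi(t,x))\ge c_0NI.$$

Some excitation is needed, since a noise-free algorithm started at an unstable stationary point stays there.

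The gain is constructed from a positive nonincreasing sequence $\gamma_0$ with

$$\sum\gamma_0(t)=\infty,\qquad \sum\gamma_0(t)^p<\infty\quad\text{for some }p.\tag{6}$$

These are conditions A.6–A.8 of [1]. Take positive integers $b_j\to\infty$, $j\ge2$, and put

$$\delta_j=1/j!,\qquad k_j=\delta_j^{-j},\qquad M_j=\lceil\exp(jb_jk_j)\rceil.\tag{7}$$

The time axis is filled from left to right as follows.

- In a *plain cycle*, $\gamma(t)=\gamma_0(t)$ until the gains of the cycle add up to at least 1.
- In a *pulsed cycle of order $j$*, $\gamma(t)=\gamma_0(t)$ until they add up to at least $1-\delta_j$. Then comes the *pulse*, which consists of $b_j$ steps with gain $\delta_j/b_j$.
- A *round of order $j$* consists of $k_j$ pulsed cycles of order $j$, followed by a pause of plain cycles. The number of cycles in the $l$th pause of order $j$ is prescribed arbitrarily, and may be zero.
- *Stage $j$* consists of $L_j$ rounds of order $j$, where $2M_j<L_j\le3M_j$. Stages $2,3,\dots$ follow each other.

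The result is called a *pulsed gain*. It is *randomized* if the $L_j$ are uniformly distributed, independent of each other, and independent of $e(\cdot)$. Otherwise the $L_j$ are fixed numbers.

A pulsed gain tends to zero, and its definition involves neither the algorithm nor its dimension. For $\gamma_0(t)=1/t$ and $b_j=j$, only $O(\log t\,\log\log t)$ of the first $t$ gains are changed.

## V. MAIN THEOREMS

**Theorem 1:** Let the algorithm (1), (2) satisfy assumptions A and have a pulsed gain. Let $D_c$ be an attractor of (5), and let $\bar D$ be a compact subset of its domain of attraction. Suppose that, for some finite random variable $C$,

$$x(t)\in\bar D\ \text{ and }\ |\varphi(t)|\le C\quad\text{infinitely often, w.p.1.}\tag{8}$$

Then $x(t)\to D_c$ w.p.1. If assumptions E also hold in a neighborhood of $D_c$, the following statements are true w.p.1.

a) Every neighborhood of $\Lambda$ contains an attractor, and $\Lambda$ lies in every attractor that it meets.

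b) If the gain is randomized, $\Lambda$ is a minimal quasi-attractor.

*Remark:* Condition (8) is the boundedness condition (20) of [1], and $x(t)\to D_c$ is the conclusion obtained there. We take $D_c$ to be asymptotically stable, as the converse Lyapunov argument in [1] requires. The new assertions are a) and b).

The first corollary replaces the requirement that the intended limit attract every trajectory.

**Corollary 1:** Under all the assumptions of Theorem 1, with or without randomization, let $D_*\subset D_c$ be an attractor such that

$$D_*\ \text{meets every attractor contained in }D_c.\tag{9}$$

Then $x(t)\to D_*$ w.p.1. Conversely, if the attractor $D_*$ violates (9), there is an initial estimate in $D_c$ from which the algorithm, started at time $s$, converges to $D_*$ with a probability that tends to zero as $s\to\infty$.

**Corollary 2:** Under all the assumptions of Theorem 1, suppose that $D_c$ contains only finitely many minimal quasi-attractors. Then $\Lambda$ equals one of them w.p.1, also without randomization.

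For bounded realizations no attractor has to be given in advance.

**Theorem 2:** Let the algorithm satisfy assumptions A and have a pulsed gain. Let assumptions E hold in every open set with compact closure in $D_R$. Then a) and b) hold for almost every realization in which $x(t)$ eventually stays in a compact subset of $D_R$ and $\liminf|\varphi(t)|<\infty$.

The theorems are proved in Appendix I and the corollaries in Appendix II.

## VI. THE GAIN CONDITION

We now ask whether a simpler gain would do. Call a deterministic positive sequence $\gamma(t)\to0$ *universal* if the first assertion of Corollary 1 is always true with this gain. That is, $x(t)\to D_*$ w.p.1 for every algorithm, of any dimension, that satisfies assumptions A, assumptions E near $D_c$, (8) and (9).

**Theorem 3:**

a) If $\sum\exp(-K/\gamma(t))<\infty$ for some $K>0$, then $\gamma$ is not universal.

b) No nonincreasing sequence is universal.

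c) Let $h$ be positive and nonincreasing. A universal gain with $\gamma(t)\le h(t)$ for all $t$ exists if and only if $\limsup h(t)\log t=\infty$.

The proof is in Appendix III. Part a) covers every gain with $\sum\gamma(t)^p<\infty$, in whatever order its values are arranged. Thus each of the conditions A.7 and A.8 in [1] has to be given up to obtain Corollary 1.

## VII. HOW TO USE THE THEOREMS

Condition E.1 holds if the $e(t)$ are identically distributed and $Q$ does not depend on $t$, since $f_t$ then converges geometrically on compact subsets of $D_R$. Condition E.2 can always be arranged by adding to $Q$ an independent test signal that is bounded and i.i.d., with zero mean and nonsingular covariance. The signal is included as a further component of $e$ and $\varphi$, and it leaves $f$ unchanged.

Once (8) is established, it remains to exclude competing attractors. The unstable sets of (5) need not be located or linearized.

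There is a price. The numbers $M_j$ are enormous, and no rate of convergence is claimed. Also, if the limit set is a continuum of stationary points, b) says that the estimates cluster at every point of it. The results describe what a choice of gain can achieve asymptotically. They do not give a practical tuning rule.

## VIII. EXAMPLES

In both examples all the assumptions of Theorem 1 are in force. Randomization is not needed.

*Example 1—Criterion Minimization:* Suppose that the stationary points of (5) are isolated. Let $V$ be continuously differentiable near $D_c$, with $V'f<0$ wherever $f\ne0$.

Let $D\subset D_c$ be an attractor, and let $x^*$ minimize $V$ over $D$. Trajectories starting near $x^*$ approach $D$ while $V$ does not increase, so $x^*$ is a local minimum point. Local minimum points are stationary and hence isolated. The minimum is therefore strict, and $\{x^*\}$ is an attractor by Lyapunov's theorem. The finitely many such points in $D_c$ are thus its minimal quasi-attractors. By Corollary 2, $x(t)$ converges w.p.1 to a strict local minimum point.

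In comparison, [1, Corollary 2] yields a point with positive semidefinite Hessian. For $V=x_1^3+x_1^4+x_2^2$ and $f=-\nabla V$, that test admits the origin, which even attracts a half-plane of trajectories. With a pulsed gain the limit is $(-3/4,0)$ w.p.1.

*Example 2—Almost Global Stability:* Let $x^*\in D_c$ be asymptotically stable, and suppose that it attracts a dense set of initial values near $D_c$. Attraction of almost all initial values can be shown, for instance, by Rantzer's criterion [20].

The domain of any attractor in $D_c$ is open, so it contains a trajectory that tends to $x^*$. That attractor then contains $x^*$. Hence (9) holds for $D_*=\{x^*\}$, and $x(t)\to x^*$ w.p.1. Nothing is assumed about the dynamics on the exceptional set, which may have positive volume.

## IX. CONCLUSIONS

For bounded, exciting noise and a randomized pulsed gain, the recurrence condition of [1] forces the limit set to be a minimal quasi-attractor, whatever the Lipschitz continuous differential equation may be. Convergence to a given attractor is then governed by (9). No monotone gain achieves this for all algorithms, and neither does any gain of order $1/\log t$.

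We have not treated unbounded noise or the deterministic setting, that is, assumptions B and C of [1]. We also leave open whether randomization can be removed from Theorem 1b) when there are infinitely many minimal quasi-attractors.

## APPENDICES

The letters $C$ and $c$ denote positive constants that may change between formulas. We write $\mathcal F_t=\sigma(e(1),\dots,e(t))$. The future noise is independent of $\mathcal F_s$, so conditional probabilities may be computed with $x(s)$ and $\varphi(s)$ regarded as fixed.

The $L_j$ are fixed unless otherwise stated. Almost sure statements then carry over to the randomized gain by Fubini's theorem.

## APPENDIX I: PROOF OF THEOREMS 1 AND 2

*Outline:* Lemma 1 extends the familiar convergence argument of [1], [3] to pulsed gains. Lemma 2 shows that a cycle can produce a prescribed small jump, and Lemma 3 that a round can follow a whole chain. A counting argument then completes the proof.

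**Lemma 1:** Under assumptions A, the following holds w.p.1, simultaneously for all attractors $D$, all compact subsets $H$ of the domain of $D$, and all $R<\infty$. If $x(s)\in H$ and $|\varphi(s)|\le R$ for infinitely many $s$, then $x(t)\to D$ and $\varphi(\cdot)$ is bounded.

Moreover, if the algorithm is started at time $s$ from such a state, then $P(x(t)\to D)\to1$ as $s\to\infty$.

*Proof:* Fix a compact set $G\subset D_R$.

*Step 1—The Observations.* By compactness, $|A(x)^k|\le C\lambda^k$ on $G$ for some $\lambda<1$. Hence $\bar\varphi(t,x)$ and $f_t(x)$ are bounded and Lipschitz continuous on $G$, uniformly in $t$. Consequently $f$ is Lipschitz continuous on $G$, and $f_t\to f$ uniformly there.

Choose $q$ with $|A(x)^q|\le1/4$ on $G$. Along any sequence in $G$ with sufficiently small increments, a product of $q$ consecutive matrices $A(x)$ has norm at most $1/2$. After increasing $\lambda<1$, we obtain constants $C_1,C_\varphi\ge1$, depending only on $G$, such that $|\varphi(s)|\le R$ implies

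$$|\varphi(t)|\le C_1\lambda^{t-s}R+C_\varphi-1\tag{I.1}$$

as long as $x(s),\dots,x(t-1)$ lie in $G$ and have such increments. If the gains are below a bound depending on $G$ and $R$, the condition on the increments follows by induction from (I.1), (1) and A.2.

Call $t$ *regular* if $x(t)\in G$ and $|\varphi(t)|\le(C_1+1)C_\varphi$. If $R=C_\varphi$, all times from $s$ on are regular until $x$ leaves $G$. For any $R$, we have $|\varphi(t)|\le C_\varphi$ after a bounded number of steps, again until $x$ leaves $G$.

*Step 2—A Martingale Decomposition.* Let $\varphi(k;t,x,\psi)$, $k\ge t$, solve the recursion in (3) with the value $\psi$ at time $t$. It differs from $\bar\varphi(k,x)$ by $A(x)^{k-t}(\psi-\bar\varphi(t,x))$. Define

$$\nu_t(x,\psi)=\sum_{k>t}\big[EQ(k,x,\varphi(k;t,x,\psi))-f_k(x)\big].$$

For $x\in G$ and bounded $\psi$, the $k$th term is $O(\lambda^{k-t})$ and uniformly Lipschitz continuous. Since $\sum_i\min(\lambda^i,d)\le Cd^{1/2}$, the function $\nu_t$ is bounded and Hölder continuous with exponent $1/2$, uniformly in $t$.

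With $\psi'=A(x)\psi+B(x)e(t)$, the variable

$$w_t(x,\psi)=Q(t,x,\psi')-f_t(x)+\nu_t(x,\psi')-\nu_{t-1}(x,\psi)\tag{I.2}$$

has mean zero by the definition of $\nu$. Put $w(t)=w_t(x(t-1),\varphi(t-1))$ if $t-1$ is regular, and $w(t)=0$ otherwise. These are bounded martingale differences.

Write $\nu(t)=\nu_t(x(t),\varphi(t))$. If $t-1$ and $t$ are regular, then

$$Q(t,x(t-1),\varphi(t))=f_t(x(t-1))+w(t)+\nu(t-1)-\nu(t)+O(\gamma(t)^{1/2}).$$

Suppose that $s,\dots,t$ are regular and that $\gamma$ is nonincreasing on $(s,t]$. Summation by parts gives

$$x(t)-x(s)=\sum_{k=s+1}^t\gamma(k)\big[f_k(x(k-1))+w(k)\big]+O\Big(\gamma(s+1)+\sum_{k=s+1}^t\gamma(k)^{3/2}\Big).\tag{I.3}$$

*Step 3—Comparison with (5).* The *base part* of a cycle consists of its steps outside the pulse. Call a cycle starting from time $s$ *calm* if all partial sums of $\gamma(k)w(k)$ over its base part have norm at most $\gamma_0(s)^{1/4}$. On the base part $\sum\gamma(k)^2\le C\gamma_0(s)$, and (6) gives $\gamma_0(s)\le Cs^{-1/p}$. The maximal form of the Azuma–Hoeffding inequality yields

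$$P(\text{the cycle is not calm}\mid\mathcal F_s)\le2n\exp(-cs^{1/(2p)}).\tag{I.4}$$

Thus, w.p.1, all but finitely many cycles are calm. We require this for every $G$ in a sequence whose interiors increase to $D_R$.

A $\tau$-interval of length $T$ meets at most $T+2$ cycles. Formula (I.3) applies to each base part, and a pulse of order $j$ changes $x$ and $\tau$ by $O(\delta_j)$. Step 1 and Gronwall's inequality therefore give

$$\max_{0\le\tau_t-\tau_s\le T}|x(t)-\Phi_{\tau_t-\tau_s}(x(s))|\le\omega(s),\qquad\omega(s)\to0.\tag{I.5}$$

This holds whenever the cycles involved are calm, $|\varphi(s)|\le R$, and the trajectory from $x(s)$ stays during $[0,T]$ in a given compact subset of the interior of $G$. The bound $\omega$ is deterministic. It is first obtained up to the exit of $x$ from $G$, and then shows that no exit occurs. The boundedly many initial steps that may fail to be regular contribute $o(1)$.

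*Step 4—Convergence.* Enlarge $H$ to a compact neighborhood of $D$ within its domain. Choose $G$ so that its interior contains the closure of the union of all forward trajectories from $H$, and take $R\ge C_\varphi$.

Let $\epsilon$ be so small that the $2\epsilon$-neighborhood of $D$ lies in $H$. Choose $T\ge1$ so that $\Phi_\tau(H)$ is within $\epsilon$ of $D$ for $\tau\ge T$. Suppose that $s$ is large, $x(s)\in H$ and $|\varphi(s)|\le R$. By (I.5) and (I.1), $x(t)$ is within $2\epsilon$ of $D$, and $|\varphi(t)|\le C_\varphi$, whenever $T\le\tau_t-\tau_s\le3T$.

Repeat the argument from the first such $t$. The successive intervals overlap, so both bounds hold forever. Since $\epsilon$ is arbitrary, the first assertion follows.

For the second, (I.4) shows that all cycles after $s$ are calm with probability tending to one. On that event the argument with one fixed $\epsilon$ keeps $x$ in $H$ from some time on, with $\varphi$ bounded. The first assertion then applies. ∎

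Call $\Omega$ *admissible* if it is a finite union of open balls with rational centers and radii, and has the following property. For $0\le\tau\le1$, the trajectories from $\bar\Omega$ stay in an open set $U$ that has compact closure in $D_R$ and in which assumptions E hold.

Fix such a set $\Omega$, and use the notation above with $G=\bar U$. A cycle *starts properly* at time $s$ if $x(s)\in\Omega$ and $|\varphi(s)|\le C_\varphi$.

**Lemma 2:** There are constants $c_1,C_2>0$ and numbers $\eta_j=o(\delta_j)$ with the following properties, for all large $j$ and all cycles that start properly at a time $s\ge M_j$. None of these quantities, nor the lower bound on $j$, depends on the stage lengths.

i) If the cycle is calm, and is either plain or of order greater than $j$, it ends within $\eta_j$ of $\Phi_1(x(s))$.

ii) Let the cycle be pulsed of order $j$, and let $|y-\Phi_1(x(s))|\le c_1\delta_j$. With conditional probability at least $\exp(-C_2b_j)$, the cycle ends with $|x-y|\le\eta_j$ and $|\varphi|\le C_\varphi$.

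*Proof:*

*Step 1—The Base Part.* By (I.3), E.1 and Gronwall's inequality, the estimates follow the trajectory during a calm base part with error

$$O\big(\gamma_0(s)^{1/4}+(\log s)^{-a}\big)=O\big((\log M_j)^{-a}\big)=O(\delta_j^{aj})=o(\delta_j).$$

The duration of the base part exceeds its nominal value by at most $\gamma_0(s)$. A pulse of order greater than $j$ adds an error $O(\delta_{j+1})=o(\delta_j)$. This proves i).

In case ii), the base part is calm with conditional probability at least $1/2$. Suppose that it is. Whatever happens in the pulse, the estimates then stay in $U$, all times are regular, and $|\varphi|\le C_\varphi$ at the end. Put $g=\delta_j/b_j=o(\delta_j)$. By (I.3), the cycle ends at

$$\Phi_1(x(s))+g\sum_{\text{pulse}}w(t)+o(\delta_j).\tag{I.6}$$

*Step 2—A Block of the Pulse.* Consider $N$ steps $r+1,\dots,r+N$ of the pulse, and condition on $\mathcal F_r$. Let $S$ be the sum of $w(t)$ over these steps. Let $S^0$ be the corresponding sum of the variables (I.2) when the estimate is held at $x=x(r)$, also in the recursion for $\varphi$.

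The terms $\nu$ in $S^0$ telescope. For each fixed initial state, $S^0$ therefore differs from

$$\sum_{t=r+1}^{r+N}\big[Q(t,x,\bar\varphi(t,x))-f_t(x)\big]$$

by at most a constant independent of $N$. By E.2, $v^TS^0$ has $L^2$ norm at least $(c_0N)^{1/2}-C$ for every unit vector $v$. Fix $N\ge N_0$ so that this is at least 2.

We have $|S-S^0|=O(g^{1/2})$. For large $j$ it follows that

$$E(S\mid\mathcal F_r)=0,\qquad E((v^TS)^2\mid\mathcal F_r)\ge1,\qquad|S|\le\beta,$$

with a constant $\beta\ge1$. The positive part of $v^TS$ then has conditional mean at least $1/(2\beta)$. Hence

$$P\big(v^TS\ge1/(4\beta)\mid\mathcal F_r\big)\ge1/(4\beta^2).\tag{I.7}$$

*Step 3—Steering.* Let $c_1=1/(16\beta N)$ and $z=(y-\Phi_1(x(s)))/g$, so that $|z|\le c_1b_j$. Divide the pulse into blocks of $N$ steps. At the start of each block, let $d$ be the distance from the accumulated sum of $w$ to $z$, and let $v$ point towards $z$.

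On the event in (I.7), the squared distance after the block is at most $d^2-d/(2\beta)+\beta^2$. If $d\ge4\beta^3$, the distance thus falls by at least $1/(8\beta)$. If $d<4\beta^3$, it is at most $5\beta^3$ afterwards.

There are at least $b_j/(2N)$ blocks, and fewer than $N$ steps are left over. With conditional probability at least $(4\beta^2)^{-b_j}$, the sum over the pulse is therefore $z+O(1)$. Inserting this in (I.6) proves ii). ∎

An *$\epsilon$-chain* is a sequence $y_0,\dots,y_k$, $k\ge1$, such that $y_i\in\Omega$ and $|y_{i+1}-\Phi_1(y_i)|<\epsilon$ for $i<k$. It *leaves* $\Omega$ if $y_k\notin\Omega$. Let $\kappa$ be a Lipschitz constant of $\Phi_1$ on $\bar\Omega$, and put

$$\epsilon_j=\frac{c_1\delta_j}{2(1+\kappa)}.$$

Let $\Omega_j$ be the open set of points in $\Omega$ from which some $\epsilon_j$-chain leaves $\Omega$. A round of order $j$ is a *success* if it produces an estimate within $\delta_j$ of the complement of $\Omega$.

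**Lemma 3:**

i) For large $j$, a round of order $j$ that starts properly at $s\ge M_j$, with $x(s)\in\Omega_j$, is a success with conditional probability at least $\pi_j=\exp(-C_2b_jk_j)$.

ii) Let $x\in\Omega\setminus\Omega_j$, and let $O$ be the set of end points of $\epsilon_j$-chains from $x$. Then $\Omega$ contains an attractor whose domain contains $\bar O$.

*Proof:* i) Partition $\Omega$ into at most $C\delta_j^{-n}$ cells of diameter at most $\epsilon_j$. Take an $\epsilon_j$-chain $y_0=x(s),\dots,y_k$ that leaves $\Omega$. Shorten it by always moving from the current point to the successor of the last of $y_0,\dots,y_{k-1}$ in the same cell.

The new chain uses each cell at most once, so it has at most $k_j$ steps when $j$ is large. Its jumps are smaller than $(1+\kappa)\epsilon_j=c_1\delta_j/2$.

Suppose that a cycle starts properly within $\eta_j$ of a point of this chain other than the last. The next point is then within $c_1\delta_j/2+\kappa\eta_j\le c_1\delta_j$ of the image of the estimate under $\Phi_1$. Apply Lemma 2ii) repeatedly, until the estimate is outside $\Omega$ or within $\eta_j$ of $y_k$. In either case the round is a success.

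ii) The set $O$ is nonempty, open and contained in $\Omega$. For $y\in\bar O$, choose $y'\in O$ with $|\Phi_1(y)-\Phi_1(y')|<\epsilon_j$. This shows that $\Phi_1(y)\in O$, so $\Phi_1(\bar O)\subset O$.

We now use a result of Conley, see [7, Lemma 5.2]. If a nonempty open set $O$ has compact closure and $\Phi_T(\bar O)\subset O$ for some $T>0$, then $O$ contains an attractor whose domain contains $\bar O$. ∎

*Proof of Theorems 1 and 2:* The assertion $x(t)\to D_c$ follows from Lemma 1. Fix an admissible $\Omega$, and let $\mathcal E$ be the event

$$x(\cdot)\text{ is bounded},\qquad\Lambda\subset\Omega,\qquad\liminf|\varphi(t)|<\infty.$$

On $\mathcal E$, all late cycles start properly by (I.1), and only finitely many rounds are successes.

*Step 1—A Counting Estimate.* Fix a large $j$ and fix $L_2,\dots,L_{j-1}$. Consider the auxiliary algorithm that is driven by the same noise but never leaves stage $j$. It does not depend on $L_j$, and it agrees with the true algorithm until the end of round $L_j$ of that stage.

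For $l\ge M_j$, let $\mathcal B_l$ be the event that both of the following occur in the auxiliary algorithm:

- round $l$ ends with $x\in\Omega_j$ and $|\varphi|\le C_\varphi$;
- none of the rounds $M_j+1,\dots,l$ is a success.

The events "$\mathcal B_l$ occurs and round $l+1$ is a success" are disjoint. By Lemma 3i), they have probabilities at least $\pi_jP(\mathcal B_l)$. Hence

$$\sum_{l\ge M_j}P(\mathcal B_l)\le1/\pi_j.\tag{I.8}$$

By (7), $\sum_j1/(\pi_jM_j)<\infty$.

*Step 2—Arbitrary Stage Lengths.* By (I.8), the probability that $\mathcal B_l$ occurs for all $M_j\le l<2M_j$ is at most $1/(\pi_jM_j)$. By the Borel–Cantelli lemma, this happens for only finitely many $j$.

Almost surely on $\mathcal E$, some round of each late stage $j$ therefore ends in $\Omega\setminus\Omega_j$. By Lemma 3ii), $\Omega$ contains an attractor.

*Step 3—Randomized Stage Lengths.* The variable $L_j$ is uniform on $M_j$ values and independent of the auxiliary algorithm. Thus (I.8) gives

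$$P(\mathcal B_{L_j})\le1/(\pi_jM_j).$$

Almost surely on $\mathcal E$, the estimate $X_j$ at the end of stage $j$ consequently lies in $\Omega\setminus\Omega_j$ for all large $j$.

Take $j$ so large that, in addition, $\eta_j<\epsilon_j$ and all later cycles are calm and start properly. By Lemma 2i), the estimates at the ends of these cycles form an $\epsilon_j$-chain from $X_j$. They all belong to the set $O$ of Lemma 3ii). Lemma 1, with $H=\bar O$, shows that $x(t)$ converges to the attractor $D$ found there. Hence

$$\Lambda\subset D\subset\Omega.\tag{I.9}$$

*Step 4—Conclusion.* There are countably many admissible sets, so Steps 2 and 3 hold for all of them outside one null set.

In Theorem 1, $\Lambda$ lies in the invariant set $D_c$, near which assumptions E hold. In Theorem 2, choose $G$ with $\Lambda$ in its interior. By (I.5), a trajectory from a point of $\Lambda$ consists of cluster points as long as it stays in that interior. It therefore never leaves $\Lambda$.

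In both cases, every neighborhood of the compact set $\Lambda$ contains an admissible $\Omega\supset\Lambda$, and $\mathcal E$ occurs for this $\Omega$. Step 2 gives the first half of a). The second half follows from Lemma 1, since $\varphi(\cdot)$ is bounded.

For a randomized gain, (I.9) shows that $\Lambda$ is an intersection of attractors. Let $\Lambda'\subset\Lambda$ be a quasi-attractor. Every attractor containing $\Lambda'$ meets $\Lambda$, and hence contains it. Thus $\Lambda'=\Lambda$, which proves b). ∎

## APPENDIX II: PROOF OF THE COROLLARIES

Small neighborhoods of $\Lambda$ lie in the domain of attraction of $D_c$. The attractors that they contain by Theorem 1a) are therefore subsets of $D_c$.

Under (9), these attractors meet $D_*$. By compactness $\Lambda$ meets $D_*$, and then $\Lambda\subset D_*$. If (9) fails, start the algorithm in an attractor $D\subset D_c$ disjoint from $D_*$, and apply the second assertion of Lemma 1. This proves Corollary 1.

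Every neighborhood of $\Lambda$ also contains a minimal quasi-attractor that lies in $D_c$. If there are finitely many of these, one of them, $\Lambda'$, is contained in all neighborhoods of $\Lambda$. Then $\Lambda'\subset\Lambda$, and equality follows as at the end of Appendix I. This proves Corollary 2. ∎

## APPENDIX III: PROOF OF THEOREM 3

*Outline:* For a) we construct an equation whose only minimal attractor must be approached along an arc of stationary points. A function $\Psi$ increases along this arc, although the algorithm can hardly increase it. The relation between such failures of Sard's theorem and chain recurrence is known, cf. [22]. Here an additional coordinate makes the second-order terms act against an increase of $\Psi$.

*Step 1—The Equation.* Whitney [21] constructed a $C^2$ function $W$ on $R^3$, and an arc $\Gamma$ on which $\nabla W=0$ although $W$ is not constant. We may assume that $W$ has compact support, and that it equals 0 at one end of $\Gamma$ and 1 at the other end $y^*$. Let $\ell$ bound the norm of its Hessian. For $x=(y,v)\in R^3\times R$ put

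$$\Psi(x)=W(y)-(6\ell+2)v^2,\qquad x^*=(y^*,0).$$

Choose $r>0$ so that $\Psi>3/4$ on the closed ball $F$ with center $x^*$ and radius $r$. Choose $\rho$ so that the bounded set $\{\Psi>0\}$ lies in $\{|x|<\rho-1\}$. Let $\chi\ge0$ be Lipschitz continuous, equal to 1 on $Z=\{1/4\le\Psi\le3/4\}$, and zero exactly on $\{\Psi\le0\}\cup F$. Define

$$f(x)=-\chi(x)\nabla\Psi(x)-(r-|x-x^*|)_+(x-x^*)-(1-\rho/|x|)_+\,x.$$

This field is Lipschitz continuous. The ball $D_c=\{|x|\le\rho\}$ is an attractor with domain $R^4$, and $D_*=\{x^*\}$ is an attractor.

*Step 2—Condition (9).* The set $D_c\cap\{\Psi\le0\}$ consists of stationary points. It is connected, because increasing $|v|$ leads within it to the sphere $|x|=\rho$. A subarc of $\Gamma\times\{0\}$, consisting of stationary points, joins it to the sphere $\partial F$, whose points are also stationary. Let $J$ be the connected union of these three sets.

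Let $D$ be an attractor. Stationary points in its domain belong to it, so $D\cap J$ is both open and closed in $J$. If $D$ meets $J$, it thus contains $\partial F$. Its domain then contains interior points of $F$. These tend to $x^*$, so $x^*\in D$. The same conclusion holds if $D$ meets the interior of $F$.

Otherwise $D\subset\{\chi>0\}$, where $\Psi$ does not increase along trajectories. A minimum point of $\Psi$ over $D$ is then a local minimum point in $R^4$. This is impossible, since $\Psi$ is strictly concave in $v$. Hence (9) holds.

*Step 3—The Algorithm.* Let $\varphi(t)=e(t)$ have four independent components, each equal to $\pm1$ with probability $1/2$. Take $Q=0$ for $t\le t_0$, and $Q=f(x)+\sigma\varphi$ for $t>t_0$. The numbers $\sigma\in(0,1]$ and $t_0$ are chosen below. Start from a point with $\Psi\le0$.

Assumptions A and E hold. The function $f(x)+x$ is bounded, so the estimates have a deterministic bound independent of $\sigma$ and of large $t_0$. This gives (8).

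Put $u(t)=\nabla\Psi(x(t-1))$ if $x(t-1)\in Z$, and $u(t)=0$ otherwise. In the first case the increment of $x$ is $\gamma(-u+\sigma e)$. Its components satisfy

$$|\Delta y|^2\le\gamma^2(2|u|^2+6\sigma^2),\qquad(\Delta v)^2\ge\gamma^2(\sigma^2/2-|u|^2).$$

For large $t_0$ and $x(t-1)\in Z$, Taylor's formula therefore gives

$$\Psi(x(t))-\Psi(x(t-1))\le Y(t)-\sigma^2\gamma(t)^2,$$

where

$$Y(t)=\sigma\gamma(t)u(t)^Te(t)-\tfrac12\gamma(t)|u(t)|^2.$$

To converge to $x^*$, the estimates must cross $Z$. When $t_0$ is large, a single step changes $\Psi$ by less than $1/4$. There must then be a finite interval $I$ of times after $t_0$ with

$$\sum_{t\in I}\big[Y(t)-\sigma^2\gamma(t)^2\big]\ge1/4.\tag{III.1}$$

*Step 4—The Probability of (III.1).* Let the gain attain its maximum over $I$ at $t^*$, and write $g=\gamma(t^*)$. For large $t_0$ we have $g\le1$ and $Y(t^*)\le1/20$. The part of $I$ after $t^*$, or the part before it, then contributes at least $1/10$.

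Fix $t^*$, and consider the maximal interval around it, after $t_0$, on which $\gamma\le g$. This interval is deterministic. Put $\theta=1/(\sigma^2g)$. Since $\cosh z\le e^{z^2/2}$, we have on this interval

$$E(e^{\theta Y(t)}\mid\mathcal F_{t-1})\le1.\tag{III.2}$$

By the maximal inequality for supermartingales, the probability that some part after $t^*$ contributes $1/10$ is at most $e^{-\theta/10}$.

Divide the times before $t^*$, going backwards, into blocks with $g\le\sum\gamma(t)^2\le2g$. The earliest block may have a smaller sum. Suppose that the part before $t^*$ contributes at least $1/10$, and that it begins in a block separated from $t^*$ by $k\ge0$ complete blocks. Put $\mu_k=1/20+k\sigma^2g/2$. The sum of $Y$ over this part is at least $2\mu_k$, so one of two events occurs.

- The sum of $Y$ over the $k$ complete blocks is at least $\mu_k$. By (III.2), this has probability at most $e^{-\theta\mu_k}$.
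- The sum of $\sigma\gamma u^Te$ over a final segment of the starting block is at least $\mu_k$. Some partial sum from the beginning of that block then has modulus at least $\mu_k/2$. By the Azuma–Hoeffding inequality, this has probability at most $2e^{-c\theta\mu_k^2}\le2e^{-c\theta\mu_k/20}$.

Since $\theta\mu_k=\theta/20+k/2$, we can sum over $k$ and then over $t^*$. The probability of (III.1) is at most

$$C\sum_{t>t_0}\exp\Big(-\frac{c}{\sigma^2\gamma(t)}\Big),$$

with $c$ and $C$ independent of $\sigma$ and $t_0$. Choose $\sigma^2\le c/K$, and then $t_0$ so large that this bound is below $1/2$. Then $P(x(t)\to x^*)<1/2$, which proves a).

*Step 5—Proof of b).* Let $\gamma$ be nonincreasing. If $\gamma(t)=O(1/\log t)$, part a) applies. Otherwise $\gamma(t)\log t\to\infty$ along a subsequence. Consider the scalar algorithm

$$x(t)=x(t-1)+\gamma(t)[e(t)-x(t-1)],$$

with independent symmetric signs $e(t)$. It is bounded and satisfies all the conditions, with $D_c=D_*=\{0\}$.

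For large $t$, the interval $(t/2,t]$ contains at least $t/(3\log t)$ disjoint blocks of length $\lfloor\log t\rfloor$. On each of them all signs are positive with probability at least $t^{-\log2}$. Such a block thus exists with probability tending to one. Consequently, w.p.1, one exists for infinitely many $t$ in the subsequence.

If $|x|\le1/2$ held throughout such a block, $x$ would increase by at least $\gamma(t)\lfloor\log t\rfloor/2>1$, which is impossible. Therefore $x(t)$ does not converge to zero.

*Step 6—Proof of c).* If $h(t)=O(1/\log t)$, part a) applies to every $\gamma\le h$. Otherwise choose increasing integers $T_j$ with

$$h(T_j)\log T_j\ge10jk_j,\qquad\log T_j\ge10j^2k_j.$$

Form a pulsed gain without pauses or randomization from

$$\gamma_0(t)=\min(h(t),t^{-1/2}),\qquad b_j=\lfloor\log T_j/(5jk_j)\rfloor.$$

For $t\le T_j$ we have $\gamma_0(t)\ge T_j^{-1/2}$, so (6) holds with $p=3$. Moreover,

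$$b_j\ge\frac{\log T_j}{10jk_j}\ge j,\qquad\frac{\delta_j}{b_j}\le h(T_j),\qquad M_j\le2T_j^{1/5}.$$

Stages $2,\dots,j$ contain at most $6jk_jT_j^{1/5}\le T_j^{1/5}\log T_j$ cycles. Each of these cycles occupies at most $T_j^{1/2}+1+\log T_j\le3T_j^{1/2}$ of the times up to $T_j$. The product of the two bounds is less than $T_j$, so stage $j$ ends before $T_j$.

At every pulse time $t$ of stage $j$ we therefore have $\gamma(t)\le h(T_j)\le h(t)$. At all other times $\gamma(t)=\gamma_0(t)\le h(t)$. The gain is universal by Corollary 1. ∎

## REFERENCES

[1] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Automat. Contr.*, vol. AC-22, pp. 551–575, 1977.

[2] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[3] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

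[4] C. K. Lauand and S. Meyn, "Revisiting step-size assumptions in stochastic approximation," arXiv:2405.17834, 2024.

[5] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, and S. T. Maguluri, "Almost sure convergence of stochastic approximation: An interplay of noise and step size," arXiv:2602.10580, 2026.

[6] M. Benaïm, "A dynamical system approach to stochastic approximations," *SIAM J. Control Optim.*, vol. 34, pp. 437–472, 1996.

[7] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Springer, 1999, pp. 1–68.

[8] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[9] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, pp. 395–427, 1996.

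[10] M. Benaïm and M. W. Hirsch, "Dynamics of Morse–Smale urn processes," *Ergodic Theory Dynam. Systems*, vol. 15, pp. 1005–1030, 1995.

[11] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978, 2023.

[12] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001, 2026.

[13] K. Karatapanis, "One-dimensional system arising in stochastic gradient descent," arXiv:1802.06760, 2018.

[14] V. S. Borkar, "Avoidance of traps in stochastic approximation," *Systems Control Lett.*, vol. 50, pp. 1–9, 2003.

[15] D. Ruelle, "Small random perturbations of dynamical systems and the definition of attractors," *Comm. Math. Phys.*, vol. 82, pp. 137–151, 1981.

[16] C. Conley, *Isolated Invariant Sets and the Morse Index*. Amer. Math. Soc., 1978.

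[17] M. Hurley, "Attractors: Persistence, and density of their basins," *Trans. Amer. Math. Soc.*, vol. 269, pp. 247–271, 1982.

[18] H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann, "Escaping saddles with stochastic gradients," in *Proc. Int. Conf. Machine Learning*, 2018.

[19] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[20] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems Control Lett.*, vol. 42, pp. 161–168, 2001.

[21] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, pp. 514–517, 1935.

[22] A. Fathi, A. Figalli, and L. Rifford, "On the Hausdorff dimension of the Mather quotient," *Comm. Pure Appl. Math.*, vol. 62, pp. 445–500, 2009.
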